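# The Optimal Rank for Stationary Linear Fluid-structure Interaction With a Planar Jetty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank methods solve a fluid-structure interaction problem for many materials at once. Their accuracy is limited by the error of the best approximation of rank $R$. This paper determines that error, up to constant factors, for stationary Stokes flow past a planar polygonal elastic jetty that is clamped to the floor of a channel and has a right angle at one foot. The two Lamé parameters and the fluid density range over a box. For every nonzero inflow, the singular values and the Kolmogorov widths of the solution family lie between two positive multiples of $q^R$. The number $q$ is an explicit elliptic nome that depends only on the range of Poisson ratios. The lower bound comes from a resonance between the corner modes of the fluid and those of the solid. For general geometries in two and three dimensions, an upper bound with a slower rate is given.

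## 1. Introduction

A discretization of the stationary Stokes–Lamé system for $m$ samples of the shear modulus $\mu$, the first Lamé parameter $\lambda$ and the fluid density $\rho$ consists of linear systems
$$(A_0+\mu^iA_1+\lambda^iA_2+\rho^iA_3)x_i=b_D,\qquad i\in\{1,\dots,m\}.$$
Weinhandl, Benner and Richter [15] approximate the matrix $X=[x_1|\cdots|x_m]$ by a matrix of fixed rank $R$, using truncated GMRES and Chebyshev iterations. Their example is an elastic jetty in a channel. From Theorem 3.6 of [9], they infer that the best error of rank $R$ decays faster than any power of $R$.

The goal here is to find how far this statement can be improved. For a planar jetty with a right-angled foot and any nonzero inflow, we show that the singular values $\sigma_j$ and the Kolmogorov widths $d_R$ of the continuous solution family satisfy
$$c_0q^R\le\sigma_{R+1}\le d_R\le Cq^R,\qquad q=q\Big(\frac{3-4\nu_{\max}}{3-4\nu_{\min}}\Big).\tag{1.1}$$
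Here $[\nu_{\min},\nu_{\max}]$ is the range of Poisson ratios,
$$q(\gamma):=\exp\Big(-\pi\frac{K(\sqrt\gamma)}{K(\sqrt{1-\gamma})}\Big),$$
and $K$ is the complete elliptic integral of the first kind as a function of the modulus. The shape of the jetty and the inflow affect only the constants. Thus the rank needed for a given accuracy is known up to an additive constant.

Earlier estimates are upper bounds. Exponential decay for one parameter follows from Theorem 2.4 of [9] and is used for fluid-structure interaction in [3]. Proposition 3.2 of [1] removes one parameter by homogeneity. Explicit rates for resolvents come from Zolotarev numbers [2, 5], although the resulting singular value bounds are usually not sharp, as noted in Section 3 of [2]. For a nonlinear model, [12] proves analytic dependence on the data and observes the decay numerically. We know of no earlier matching lower bound for this problem.

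The main difficulty is that the load is fixed. Corners produce intervals in the essential Cosserat spectrum, as proved for clamped polygons in Theorem 3.3 of [4], but a given load need not excite them. We prove that every nonzero Stokes load excites the whole interval, in the strong sense of a Szegő condition. The proof uses the classical corner exponents of Williams [16] and Moffatt [13], dual singular functions as in [11], and a width formula of Fisher and Micchelli [7]. The resonance involved is related to the wedge paradox of [14].

In Section 2, the three parameters are reduced to one. Section 3 contains the upper bounds. An intensity factor at the foot of the jetty is studied in Section 4 and yields the lower bound in Section 5. In Section 6, the rates are evaluated for the parameter ranges of [15].

## 2. The Stationary Problem and Its Parameter Dependence

Let $d\in\{2,3\}$. A bounded Lipschitz domain $\Omega\subset\mathbb R^d$ is split into a fluid part $F$ and a solid part $S$, both Lipschitz domains. The outflow boundary $\Gamma_{\rm out}\subset\partial\Omega\cap\partial F$ is relatively open and nonempty. Test functions are the fields in $H^1(\Omega)^d$ that vanish on $\partial\Omega\setminus\Gamma_{\rm out}$.

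Let $V$ be the space of fields in $H^1(S)^d$ that vanish on $\partial S\cap\partial\Omega$. We assume that this set has positive surface measure and that every element of $V$ extends to a test function. With the symmetric gradient $\varepsilon$, Korn's inequality makes $V$ a Hilbert space under
$$(u,\varphi)_V:=2\langle\varepsilon(u),\varepsilon(\varphi)\rangle_S .$$

The problem of Section 2 of [15] asks for $x=(v,p,u)$ in $\mathcal H:=H^1(F)^d\times L^2(F)\times V$ such that $\operatorname{div}v=0$ and
$$\mu(u,\varphi)_V+\lambda\langle\operatorname{div}u,\operatorname{div}\varphi\rangle_S+\langle2\nu_f\rho\,\varepsilon(v)-pI,\nabla\varphi\rangle_F=0\tag{2.1}$$
for all test functions $\varphi$. The velocity vanishes on the interface and has prescribed values on the rest of $\partial F\setminus\Gamma_{\rm out}$. The viscosity $\nu_f>0$ is fixed. In [15], $u$ is also extended harmonically to $F$. This extension is a bounded linear function of $u$ and would change only the constants below.

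The parameter $\eta=(\mu,\lambda,\rho)$ ranges over a compact box $P\subset(0,\infty)^3$ with nonempty interior and normalized Lebesgue measure. With the Poisson ratio $\nu$, set
$$t:=\frac\lambda\mu,\qquad\kappa:=\frac{t+3}{t+1}=3-4\nu .$$
The ranges of these quantities over $P$ are denoted by $[t_1,t_2]$ and $[\kappa_1,\kappa_2]\subset(1,3)$.

**Definition 2.1 (Best Approximation Errors).** The Kolmogorov widths are
$$d_R:=\inf_{\dim W\le R}\ \sup_{\eta\in P}\operatorname{dist}_{\mathcal H}(x(\eta),W).$$
The singular values of the operator $L^2(P)\to\mathcal H$, $f\mapsto\int_Pf(\eta)x(\eta)\,d\eta$, are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

The best mean square error of rank $R$ is $\sum_{j>R}\sigma_j^2$. Hence $\sigma_{R+1}\le d_R$.

**Definition 2.2 (Planar Jetty).** A configuration is a planar jetty if the following conditions hold.

1. $\Omega$ is a rectangle. Its bottom side, the floor, lies on $y=0$, and $\Gamma_{\rm out}$ is its right side.
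2. $S$ is a simple polygon, and $\bar S\cap\partial\Omega$ is one side of $S$ in the interior of the floor.
3. At least one of the two interior angles of $S$ on the floor equals $\pi/2$.
4. The Dirichlet data of $v$ vanish on the floor but not identically.

The extension assumption holds for a planar jetty: reflect oddly in the floor, extend from the doubled polygon, take the odd part and cut off.

Define the Cosserat operator $T:V\to V$ by $(Tu,\varphi)_V=\langle\operatorname{div}u,\operatorname{div}\varphi\rangle_S$. It is self-adjoint, and $0\le T\le d/2$ because $(\operatorname{div}u)^2\le d|\varepsilon(u)|^2$.

**Lemma 2.3 (Reduction to the Poisson Ratio).** *There are $v_0,p_0,u_*$, independent of $\eta$, such that*
$$x(\eta)=\Big(v_0,\ \nu_f\rho\,p_0,\ \frac{\nu_f\rho}{\mu}U\Big),\qquad U=(I+tT)^{-1}u_* .$$

*Proof.* Test (2.1) with functions that vanish on $S$. This gives $v=v_0$ and $p=\nu_f\rho p_0$, where $(v_0,p_0)$ is the unique Stokes solution with unit viscosity. Put $\sigma_f:=2\varepsilon(v_0)-p_0I$. The functional $-\langle\sigma_f,\nabla\varphi\rangle_F$ depends only on $\varphi|_S$, so it equals $(u_*,\varphi)_V$ for some $u_*\in V$. Now (2.1) reads $(\mu I+\lambda T)u=\nu_f\rho u_*$. ∎

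**Remark 2.4.** No lower bound holds for all loads on the solid. The shear field $u_*=(y,0)$ results from a piecewise constant interface traction. It has no divergence, so $U=u_*$ for every $t$. A proof of (1.1) must therefore use the fluid equations.

## 3. Upper Rank Bounds

The following argument is standard; compare Theorem 2.1 of [2].

**Lemma 3.1 (Approximation of Resolvents).** *Let $A$ be self-adjoint with spectrum in $[\tau_1,\tau_2]\subset[0,\infty)$. Assume that a Möbius map sends $[\tau_1,\tau_2]$ to $[-\infty,0]$ and $[-1/t_1,-1/t_2]$ to $[a,b]\subset(0,\infty)$. For every vector $z$ and $n\ge1$, there is a space $W$ of dimension at most $n$ with*
$$\operatorname{dist}\big((I+tA)^{-1}z,W\big)\le4q(a/b)^n\|(I+tA)^{-1}z\|\qquad\text{for all }t\in[t_1,t_2].$$

*Proof.* By Corollary 3.2 of [2] and Möbius invariance, as in the proof of Corollary 4.2 of [2], there is an irreducible rational function $r$ of degree at most $n$ with
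$$\max_{[\tau_1,\tau_2]}|r|\le4q(a/b)^n\inf_{t\in[t_1,t_2]}|r(-1/t)|.$$
Let $Q$ be its denominator. The function $\big(1-r(\tau)/r(-1/t)\big)/(1+t\tau)$ is a polynomial in $\tau$ of degree less than $n$, divided by $Q(\tau)$. Evaluating it at $A$ and applying the result to $z$ gives an element of $W:=\operatorname{span}\{A^jQ(A)^{-1}z:0\le j<n\}$. The error is $r(A)(I+tA)^{-1}z/r(-1/t)$. ∎

**Theorem 3.2 (Upper Bound for General Geometries).** *Let $q_d:=q\big((t_1+2/d)/(t_2+2/d)\big)$. For every $n\ge1$, the family $x(\eta)$ has an approximation of rank at most $n+2$ in which $v$ and $p$ are exact and $u$ has relative error at most $4q_d^n$ in $V$, for every $\eta\in P$.*

*Proof.* Use Lemma 2.3 and apply Lemma 3.1 to $T$ with the map $\tau\mapsto2/d-1/\tau$. ∎

**Remark 3.3 (Discretizations).** The same proof allows slip conditions on part of the boundary. It also applies to uniquely solvable conforming discretizations on a matching mesh, provided that any pressure stabilization is scaled by $1/(\nu_f\rho)$. A stabilization that stays fixed while $\rho$ varies is not covered.

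The rate $q_2$ is not optimal for a jetty, because a flat floor opens a gap in the spectrum. The reason is the known inf-sup constant $1/\sqrt2$ of a half-plane, whose computation we include.

**Lemma 3.4 (Spectral Gap).** *For a planar jetty, the spectrum of $T$ on $(\ker T)^\perp$ lies in $[1/3,1]$.*

*Proof.* For $g\in L^2(\mathbb R^2_+)$, let $\varphi_g$ be the field with square integrable gradient and zero trace on $y=0$ that satisfies $\langle\nabla\varphi_g,\nabla\psi\rangle=\langle g,\operatorname{div}\psi\rangle$ for all such fields $\psi$.

Take the Fourier transform along the floor, with frequency $\xi$. Let $G_D$ and $G_N$ be the Dirichlet and Neumann inverses of $\xi^2-\partial_y^2$ on $(0,\infty)$. Their kernels are
$$\frac{e^{-|\xi||y-y'|}\mp e^{-|\xi|(y+y')}}{2|\xi|}.$$
It follows that
$$\operatorname{div}\varphi_g=\xi^2G_Dg-\partial_yG_D\partial_yg=g-\xi^2(G_N-G_D)g=g-\tfrac12\Pi g,$$
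where $\Pi$ is, for each $\xi$, the orthogonal projection onto $e^{-|\xi|y}$. Thus $\varphi:=\varphi_{g+\Pi g}$ satisfies $\operatorname{div}\varphi=g$ and $\|\nabla\varphi\|^2=\langle g+\Pi g,g\rangle\le2\|g\|^2$. Therefore
$$2\|\varepsilon(\varphi)\|^2=\|\nabla\varphi\|^2+\|\operatorname{div}\varphi\|^2\le3\|g\|^2 .$$

Now let $u\perp\ker T$ and take $g=\operatorname{div}u$, extended by zero. Since $\varphi|_S-u\in\ker T$, we obtain $\|u\|_V^2\le\|\varphi|_S\|_V^2\le3(Tu,u)_V$. ∎

From now on, the configuration is a planar jetty and $q:=q(\kappa_1/\kappa_2)$. Write $u_*=u^0+u^1$ with $u^0\in\ker T$ and $u^1\perp\ker T$. The map $\tau\mapsto(3\tau-1)/(\tau-1)$ sends $[1/3,1]$ to $[-\infty,0]$ and $-1/t$ to $\kappa$. Apply Lemma 3.1 to $u^1$, and use one further dimension for each of $v_0$, $p_0$ and $u^0$. This gives
$$d_{n+3}\le4q^n\max_{\eta\in P}\|u(\eta)\|_V.\tag{3.1}$$

## 4. The Intensity Factor at the Foot of the Jetty

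We complexify all spaces and extend the forms and the dot product bilinearly. Since $t=(3-\kappa)/(\kappa-1)$, Lemma 3.4 shows that
$$U(\kappa)=u^0+(\kappa-1)\big[\kappa(I-T)+3T-I\big]^{-1}u^1\tag{4.1}$$
is holomorphic on $\mathcal U:=\mathbb C\setminus\big((-\infty,0]\cup\{1\}\big)$. With $\sigma_s:=2\varepsilon(U)+t(\operatorname{div}U)I$, it satisfies
$$\langle\sigma_s,\nabla\varphi\rangle_S+\langle\sigma_f,\nabla\varphi\rangle_F=0\tag{4.2}$$
for all test functions $\varphi$.

Use polar coordinates $(r,\theta)$ at the right-angled foot. After a dilation and possibly a reflection, $S$ and $F$ coincide for $r<2$ with the quadrants $0<\theta<\pi/2$ and $\pi/2<\theta<\pi$. We call their common side the face.

### 4.1. Homogeneous Solutions

For $a\in\mathbb C$, let $f_a=r^a\sin a\theta$ and $g_a=r^a\cos a\theta$. For $b\in\mathbb C^2$, define on the first quadrant
$$w=\kappa f_ab-y\nabla(b_2f_a-b_1g_a),\qquad\Sigma=2\varepsilon(w)+(3-\kappa)(b\cdot\nabla f_a)I.\tag{4.3}$$
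The identity $\partial_y(b_2f_a-b_1g_a)=b\cdot\nabla f_a$ gives
$$\operatorname{div}w=(\kappa-1)\,b\cdot\nabla f_a,\qquad\Delta w=-2\nabla(b\cdot\nabla f_a),\qquad\operatorname{div}\Sigma=0 .$$
So $w$ is a Lamé solution with stress $\Sigma$ if $\kappa\ne1$, and a Stokes solution with stress $\Sigma$ if $\kappa=1$. It vanishes on the floor.

Write $s=\sin(\pi a/2)$ and $c=\cos(\pi a/2)$. On the face, $w=r^aG(a,\kappa)b$ and $\Sigma e_1=ar^{a-1}N(a,\kappa)b$, where
$$G=\begin{pmatrix}(\kappa+a)s&ac\\ac&(\kappa-a)s\end{pmatrix},\qquad N=\begin{pmatrix}-(\kappa+2a+1)c&(2a+1-\kappa)s\\(\kappa+2a-1)s&(2a-1-\kappa)c\end{pmatrix}.$$
We always take $a=-\alpha$ and abbreviate $G_1:=G(a,1)$. The characteristic functions of the two corners are
$$D_s(\alpha,\kappa):=\det N=\kappa^2+2\kappa\cos\pi\alpha+1-4\alpha^2,\qquad D_f(\alpha):=\det G_1=\sin^2\frac{\pi\alpha}2-\alpha^2 .$$
In the solid, we choose
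$$b=\big((2a+1-\kappa)s,\ (\kappa+2a+1)c\big).\tag{4.4}$$
Then $\Sigma e_1=0$ on the face whenever $D_s(\alpha,\kappa)=0$.

In the fluid, we use (4.3) with $\kappa=1$ and a vector $b'$, reflected by $J=\operatorname{diag}(-1,1)$. Denote the reflected field and its stress by $\tilde w$ and $\tilde\Sigma$. On the face, $\tilde w=r^aJG_1b'$.

**Lemma 4.1 (Fluid Exponents).** *The function $D_f$ has a double zero at $0$. Every other zero $\beta$ is simple and satisfies $\operatorname{Re}\beta^2>1/2$. The roots of $D_s(\beta,\cdot)$ are $-1$ and $4\beta^2-1$.*

*Proof.* The real zeros are $0$ and $\pm1$, and $D_f(\alpha)\sim(\pi^2/4-1)\alpha^2$ at $0$. Let $\beta=\beta_1+i\beta_2$ be a zero with $\beta_2\ne0$. The real and imaginary parts of $\sin(\pi\beta/2)=\pm\beta$ give
$$\beta_1^2=\cosh^2\frac{\pi\beta_2}2\Big(1-\frac{\beta_2^2}{\sinh^2(\pi\beta_2/2)}\Big)\ge\Big(1+\frac{\pi^2\beta_2^2}4\Big)\Big(1-\frac4{\pi^2}\Big)>\frac12+\beta_2^2 .$$
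A multiple zero $\beta\ne0$ would have $\cos(\pi\beta/2)=\pm2/\pi$. Then $\beta^2=1-4/\pi^2$, contrary to the list of real zeros. Finally, $\cos\pi\beta=1-2\beta^2$ gives $D_s(\beta,\kappa)=(\kappa+1)(\kappa+1-4\beta^2)$. ∎

**Lemma 4.2 (Imaginary Solid Exponents).** *The root*
$$\kappa_*(\alpha):=-\cos\pi\alpha+i\alpha\Big(\frac{\sin^2\pi\alpha}{\alpha^2}-4\Big)^{1/2}$$
*of $D_s(\alpha,\cdot)$ is holomorphic near the imaginary axis. The map $\xi\mapsto\kappa_*(i\xi)$ is a bijection from $\mathbb R$ onto $(-\infty,0)$ with negative derivative.*

*Proof.* On the imaginary axis, the radicand is at least $\pi^2-4$. The number $\gamma(\xi):=-\kappa_*(i\xi)$ is a positive root of
$$\gamma^2-2\gamma\cosh\pi\xi+1+4\xi^2=0 .$$
It is the larger root for $\xi>0$ and the smaller one for $\xi<0$. Hence it tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. Also, $\gamma'(0)>0$.

If $\gamma'(\xi)=0$ for some $\xi\ne0$, differentiation gives $\pi\gamma\sinh\pi\xi=4\xi$. But $\gamma\ge(1+4\xi^2)/(2\cosh\pi\xi)$, and $\tanh z\ge z/\sqrt{1+z^2}$ for $z\ge0$. Thus
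$$\frac{\pi\gamma\sinh\pi\xi}{\xi}\ge\frac{\pi^2}2\,\frac{1+4\xi^2}{\sqrt{1+\pi^2\xi^2}}\ge\pi\sqrt2>4,$$
a contradiction. ∎

By Lemma 4.2, every point of the imaginary axis is the center of an open right half-disc on which $\operatorname{Im}\kappa_*>0$. Let $\mathcal N$ be the union of such small half-discs. It is connected.

### 4.2. A Conserved Flux

Fix a smooth function $\chi(r)$ that equals $1$ for $r\le1/2$ and $0$ for $r\ge1$. For $0<\delta\le1$, let $\chi_\delta(r)=\chi(r/\delta)$. Define $E_\delta(\alpha)\in\mathbb C^2$ by
$$E_\delta(\alpha)\cdot b'=\int_F(\sigma_f\tilde w-\tilde\Sigma v_0)\cdot\nabla\chi_\delta\qquad\text{for all }b'\in\mathbb C^2 .$$

**Definition 4.3 (Intensity Factor).** With $b$ from (4.4) and $b':=\operatorname{adj}(G_1)JG(a,\kappa)b$, set
$$\mathcal I_\delta(\alpha,\kappa):=D_f(\alpha)\int_S(\sigma_sw-\Sigma U)\cdot\nabla\chi_\delta+E_\delta(\alpha)\cdot b' .$$
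The intensity factor is $\mathcal I:=\mathcal I_1$. It is holomorphic on $\mathbb C\times\mathcal U$.

**Lemma 4.4 (Bound for the Intensity Factor).** *Let $D_s(\alpha,\kappa)=0$ with $\operatorname{Re}\alpha>0$, $\kappa\in\mathcal U$ and $|\kappa-1|\ge1/2$. Then, with $C$ independent of $\alpha$ and $\kappa$,*
$$|\mathcal I(\alpha,\kappa)|^2\le Ce^{C|\alpha|}(1+|\kappa|)^C\,(\operatorname{Re}\alpha)\,\big(1+\|U(\kappa)\|_V^2\big).$$

*Proof.* We first show that $\mathcal I_\delta$ does not depend on $\delta$. Define
$$(Z,\sigma,W,\Theta):=\begin{cases}(U,\ \sigma_s,\ D_fw,\ D_f\Sigma)&\text{in }S,\\(v_0,\ \sigma_f,\ \tilde w,\ \tilde\Sigma)&\text{in }F.\end{cases}$$
The choice of $b'$ makes $W$ continuous across the face. So $\psi W$ with $\psi:=\chi_1-\chi_\delta$ is a test function, and (4.2) gives $\int\sigma:\nabla(\psi W)=0$.

Integration by parts in each quadrant gives $\int\Theta:\nabla(\psi Z)=0$. The boundary terms vanish because $Z=0$ on the floor, while $v_0=0$ and $\Sigma e_1=0$ on the face. Moreover, $\sigma:\nabla W=\Theta:\nabla Z$ pointwise; in $F$ this uses that both fields are divergence free. Subtracting the two identities yields
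$$\mathcal I_1-\mathcal I_\delta=\int(\sigma W-\Theta Z)\cdot\nabla\psi=0 .$$

Let $\mathcal E_\delta$ be the sum of the squared $L^2$ norms of $\nabla U$, $\nabla v_0$ and $p_0$ on the respective parts of $\{\delta/2<r<\delta\}$. Homogeneity of $W$ and Poincaré's inequality for $Z$, which vanishes on the floor, give
$$\delta^{2\operatorname{Re}\alpha}|\mathcal I_\delta|^2\le Ce^{C|\alpha|}(1+|\kappa|)^C\mathcal E_\delta .$$
Sum over $\delta=2^{-j}$, $j\ge0$. The claim follows from Korn's inequality and $1-4^{-\operatorname{Re}\alpha}\le2\operatorname{Re}\alpha$. ∎

### 4.3. Resonance With the Fluid

The next lemma says that the flow contains at least one corner mode. It is related to the absence of zeros of infinite order studied in [8]. We give a direct proof.

**Lemma 4.5 (Existence of a Fluid Mode).** *There is a zero $\beta$ of $D_f$ with $\operatorname{Re}\beta>0$ at which $\operatorname{adj}(G_1)E_1\ne0$.*

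*Proof.* The Stokes solution is smooth up to the open face. Rescaled local estimates give $|\sigma_f(0,r)|\le C/r$ for $r\le1$. Therefore
$$M(\alpha):=\int_0^1\chi(r)r^{-\alpha}\sigma_f(0,r)e_1\,dr$$
is holomorphic for $\operatorname{Re}\alpha<0$. For such $\alpha$, the scaling estimate in the preceding proof shows that $E_\delta(\alpha)\to0$ as $\delta\to0$. The field $\sigma_f\tilde w-\tilde\Sigma v_0$ is divergence free. Integrating it against $\nabla(\chi_1-\chi_\delta)$ and letting $\delta\to0$ gives $E_1=G_1JM$. Hence
$$D_f(\alpha)JM(\alpha)=\operatorname{adj}(G_1)E_1(\alpha).\tag{4.5}$$
The right side is entire and of exponential type. It vanishes to second order at $0$, since both factors vanish there.

Assume that the lemma is false. By Lemma 4.1 and (4.5), $M$ extends to an entire function. An entire quotient of functions of exponential type is again of exponential type [10].

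The substitution $r=e^{-z}$ shows that $\xi\mapsto M(-1+i\xi)$ is the Fourier transform of the $L^2$ function
$$\chi(e^{-z})e^{-2z}\sigma_f(0,e^{-z})e_1,\qquad z>0 .$$
By the Paley–Wiener theorem, this function has compact support. So both $v_0$ and $\sigma_fe_1$ vanish on a segment of the face. The extension of $(v_0,p_0)$ by zero across this segment solves the Stokes equations and is therefore analytic. Since $F$ is connected, $v_0=0$. This contradicts condition 4 of Definition 2.2. ∎

**Lemma 4.6 (Resonance).** *For $\beta$ from Lemma 4.5, it holds that $\mathcal I(\beta,4\beta^2-1)\ne0$.*

*Proof.* Let $a=-\beta$ and $\kappa=4a^2-1$. Lemma 4.1 gives $\operatorname{Re}\kappa>1$, so $\kappa\in\mathcal U$. We have $s^2=a^2$, $c^2=1-a^2$ and $a\notin\{0,1,-1/2\}$.

Put $n:=\big((1-a)s,\ ac\big)\ne0$. The matrix $G_1$ has rank one, and $G_1Jn=0$. Hence $\operatorname{adj}(G_1)E_1=\gamma Jn$ with $\gamma\ne0$. Formula (4.4) becomes $b=2(2a+1)n$. Furthermore,
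$$n\cdot G_1n=4a^2s(1-a)(1-a^2),\qquad n\cdot n=2a^2(1-a).$$
Since $G(a,\kappa)=G_1+(4a^2-2)sI$, this gives $n\cdot G(a,\kappa)n=4a^4s(1-a)$.

The solid term in Definition 4.3 vanishes because $D_f(\beta)=0$. By the symmetry of $G_1$,
$$\mathcal I(\beta,\kappa)=\gamma\,n\cdot G(a,\kappa)b=8\gamma a^4s(1-a)(2a+1)\ne0 .\qquad∎$$

**Theorem 4.7 (Nonvanishing of the Intensity Factor).** *The function $\alpha\mapsto\mathcal I(\alpha,\kappa_*(\alpha))$ does not vanish identically on any nonempty open subset of $\mathcal N$.*

*Proof.* By Lemma 4.6 and the identity theorem, it suffices to continue the root $\kappa_*$ analytically from small $\alpha>0$ to the point $(\beta,4\beta^2-1)$, with values in $\mathcal U$. The isolated points where $\kappa=1$ are avoided by small detours.

For $0<\alpha<1/2$, we have $\sin\pi\alpha>2\alpha$ and thus $\operatorname{Im}\kappa_*>0$. Pass above the branch point $1/2$ along $\alpha=1/2+\epsilon e^{i\phi}$, with $\phi$ decreasing from $\pi$ to $0$. On this arc,
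$$\kappa=2\sqrt\epsilon\,e^{i\phi/2}\big(1+O(\sqrt\epsilon)\big)\in\mathcal U .$$
For real $\alpha>1/2$, the two roots are real and have opposite signs. Follow the positive one to $\alpha=\beta_1$, where $\beta=\beta_1+i\beta_2$. If $\beta_2=0$, we have arrived at $(1,3)$, as required.

Otherwise, move along $\alpha=\beta_1+i\xi$ from $\xi=0$ to $\xi=\beta_2$. The identity $\cos\pi\beta=1-2\beta^2$ and Lemma 4.1 imply $\cos\pi\beta_1<0<\sin\pi\beta_1$. So, along this segment,
$$\operatorname{Re}\cos\pi\alpha<0,\qquad\xi\operatorname{Im}\cos\pi\alpha\le0,\qquad\operatorname{Re}(4\alpha^2-1)>0 .$$
A root $\kappa=i\tau$ with real $\tau$ would satisfy
$$2\tau\operatorname{Re}\cos\pi\alpha=8\beta_1\xi,\qquad\tau^2+2\tau\operatorname{Im}\cos\pi\alpha+\operatorname{Re}(4\alpha^2-1)=0 .$$
The first equation gives $\tau\operatorname{Im}\cos\pi\alpha\ge0$, which contradicts the second. Hence one root stays in each of the open left and right half-planes. The root that we follow ends at $4\beta^2-1$ by Lemma 4.1. ∎

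## 5. Lower Rank Bounds

### 5.1. The Spectral Measure of the Fluid Load

Let $\vartheta$ be the spectral measure of $T$ for the vector $u^1$. It is supported in $[1/3,1]$. Let $\tilde\vartheta$ be the image of the measure $d\vartheta(\tau)/(1-\tau)$ on $[1/3,1)$ under
$$\tau\mapsto\zeta=\sqrt{\frac{3\tau-1}{1-\tau}}\in[0,\infty).$$
Denote the density of its absolutely continuous part by $\omega$. For $\operatorname{Re}k>0$, put $\Lambda:=|k|+|k|^{-1}$ and
$$h(k):=\operatorname{Re}k+\int\operatorname{Re}\frac{k}{k^2(1-\tau)+3\tau-1}\,d\vartheta(\tau).$$
The integrand equals
$$(\operatorname{Re}k)\,\frac{|k|^2(1-\tau)+3\tau-1}{|k^2(1-\tau)+3\tau-1|^2},$$
and the numerator of this fraction is at least $\frac23\min\{1,|k|^2\}$. So $h$ is positive and harmonic, and (4.1) gives
$$1+\|U(k^2)\|_V^2\le C\Lambda^6\,\frac{h(k)}{\operatorname{Re}k}.\tag{5.1}$$
Since $2k/(k^2+\zeta^2)=(k-i\zeta)^{-1}+(k+i\zeta)^{-1}$, the function $h$ is a Poisson integral plus a multiple of $\operatorname{Re}k$. By Fatou's theorem, its nontangential boundary values are
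$$h(i\zeta)=\frac\pi2\,\omega(|\zeta|)\quad\text{for almost every }\zeta\in\mathbb R.\tag{5.2}$$

**Theorem 5.1 (Szegő Condition).** *For every planar jetty,*
$$\int_0^\infty\frac{\log\min\{1,\omega(\zeta)\}}{1+\zeta^2}\,d\zeta>-\infty .$$

*Proof.* We use a standard fact about Hardy spaces [6]. Let $f\not\equiv0$ be holomorphic on a bounded Jordan domain of class $C^{1,1}$, and let $|f|^2$ have a harmonic majorant. Then $f\in H^2$, and its boundary values satisfy $\log|f|\in L^1$ for harmonic measure. On such a domain, harmonic measure is comparable to arc length.

We apply this to copies of the stadium
$$O_\epsilon:=\{k:\operatorname{dist}(k,[\epsilon,\epsilon+i\epsilon])<\epsilon\},$$
whose boundary contains $[0,i\epsilon]$. On each copy, we construct a holomorphic function $\alpha(k)$ with $D_s(\alpha(k),k^2)=0$ and $\operatorname{Re}\alpha(k)>0$, and we set $f(k):=\mathcal I(\alpha(k),k^2)$. For small $\epsilon$, Lemma 4.4 and (5.1) give
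$$|f(k)|^2\le Ce^{C|\alpha(k)|}\Lambda^C\,\frac{\operatorname{Re}\alpha(k)}{\operatorname{Re}k}\,h(k).\tag{5.3}$$

*Points $\zeta_0\in(0,\infty)$.* By Lemma 4.2, the equation $\kappa_*(\alpha)=k^2$ has a holomorphic solution near $k=i\zeta_0$ that is imaginary for imaginary $k$. On $O_\epsilon+i(\zeta_0-\epsilon/2)$, it takes values in $\mathcal N$ and satisfies $0<\operatorname{Re}\alpha\le C\operatorname{Re}k$. Thus $|f|^2\le Ch$, and $f\not\equiv0$ by Theorem 4.7. By (5.2), the negative part of $\log\omega$ is integrable near $\zeta_0$.

*The exponent near the end points.* Upper signs refer to $k\to\infty$ and lower signs to $k\to0$. Put
$$L:=\pm(2\log k-i\pi),\qquad\alpha:=\pm\frac{iz}\pi,\qquad Q:=1+\frac{4z^2}{\pi^2}.$$
The equation $D_s(\alpha,k^2)=0$ becomes $2\cosh z=e^{\pm L}+Qe^{\mp L}$. It holds if $z=L+\Phi_\pm(z,L)$, where
$$\Phi_+=\log\frac{1+Qe^{-2L}}{1+e^{-2z}},\qquad\Phi_-=\log\frac{Q+e^{-2L}}{1+e^{-2z}} .$$
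Let $|\operatorname{Im}L|<3\pi$ and $|z-L|\le\sqrt{\operatorname{Re}L}$. As $\operatorname{Re}L\to\infty$, we have $\Phi_\pm=O(\log\operatorname{Re}L)$, and both first derivatives of $\Phi_\pm$ tend to zero uniformly.

The contraction principle therefore gives a holomorphic solution $z(L)$ for large $\operatorname{Re}L$. It is real for real $L$, and $z'(L)=1+o(1)$. Consequently, $\operatorname{Im}z=(1+o(1))\operatorname{Im}L$. For $\operatorname{Re}k>0$ and large $\Lambda$, this yields
$$|\alpha(k)|\le C\log\Lambda,\qquad0<\operatorname{Re}\alpha(k)\le C\Big(\frac\pi2-\arg k\Big).\tag{5.4}$$
For real $L$, the number $k^2$ is the root of larger modulus for the upper sign and the root of smaller modulus for the lower sign. In both cases it equals $\kappa_*(\alpha)$. So $f\not\equiv0$ by Theorem 4.7.

*Integrability at the end points.* Near $0$, take $k\in O_\epsilon$. Near $\infty$, take $1/\bar k\in O_\epsilon$ and use $1/k$ as the variable.

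If $\operatorname{Im}k\ge0$, then (5.4) gives $\operatorname{Re}\alpha\le C\operatorname{Re}k/|k|$. If $\operatorname{Im}k<0$, the round end of the stadium gives $\operatorname{Re}k\ge|k|^2/(2\epsilon)$ near $0$ and $\operatorname{Re}k\ge1/(2\epsilon)$ near $\infty$. In all cases, $\operatorname{Re}\alpha/\operatorname{Re}k\le C\Lambda^2$.

By (5.3) and (5.4), there is an integer $j$ with $|k^{\mp j}f|^2\le Ch$. The Hardy space fact and (5.2) show that the negative part of $\log\omega$ is integrable for $d\zeta$ near $0$ and for $d\zeta/\zeta^2$ near $\infty$. Compactness of $[0,\infty]$ completes the proof. ∎

### 5.2. The Optimal Rate

We need the following theorem of Fisher and Micchelli [7], transferred to the right half-plane. Let $\mathcal B$ be the unit ball of $H^\infty$, and let $\nu_0$ be a finite positive measure with compact support in the half-plane. Then the Kolmogorov $R$-width of $\mathcal B$ in $L^2(\nu_0)$ equals
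$$\inf\{\|B\|_{L^2(\nu_0)}:B\text{ is a Blaschke product of degree at most }R\}.\tag{5.5}$$

**Theorem 5.2 (Optimal Rank for the Planar Jetty).** *Consider a planar jetty as in Definition 2.2, and let $q=q(\kappa_1/\kappa_2)$. There are constants $c_0,C>0$ such that*
$$c_0q^R\le\sigma_{R+1}\le d_R\le Cq^R\qquad\text{for all }R\ge0 .$$
*In particular, the least rank that achieves accuracy $\epsilon$, uniformly over $P$ or in the root mean square sense, is*
$$\frac{\log(1/\epsilon)}{\log(1/q)}+O(1)\qquad\text{as }\epsilon\to0 .$$

*Proof.* The upper bound follows from (3.1).

For the lower bound, let $E:=[\sqrt{\kappa_1},\sqrt{\kappa_2}]$. Let $\nu_P$ be the image of $(\nu_f\rho/\mu)^2d\eta$ under $\eta\mapsto k=\sqrt\kappa$. For fixed $t$, the admissible values of $\mu$ form an interval whose length is positive on $(t_1,t_2)$ and vanishes linearly at both ends. So the density of $\nu_P$ is at least a positive multiple of $\operatorname{dist}(k,\partial E)$.

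Discarding $v$ and $p$ does not increase singular values. Passing to the adjoint shows that $\sigma_{R+1}$ is at least the $R$-width in $L^2(\nu_P)$ of
$$\mathcal G:=\{k\mapsto(U(k^2),\varphi)_V:\ \|\varphi\|_V\le1\}.$$
Take for $\varphi$ a function of $T$ applied to $u^1$. By (4.1) and the spectral theorem, $\mathcal G$ contains every function
$$(k^2-1)\int_0^\infty\frac{\psi(\zeta)\,d\tilde\vartheta(\zeta)}{k^2+\zeta^2}\qquad\text{with}\qquad\int|\psi|^2d\tilde\vartheta\le1.\tag{5.6}$$

By Theorem 5.1, there is an outer function $H_0\in H^2$ of the right half-plane with
$$|H_0(i\zeta)|^2=\frac{\min\{1,\omega(|\zeta|)\}}{1+\zeta^2}.$$
For $f\in\mathcal B$, put $H:=H_0f$ and
$$\psi(\zeta):=\frac{H(i\zeta)+H(-i\zeta)}{\pi\omega(\zeta)} .$$
Set $\psi=0$ on a Lebesgue null set that carries the singular part of $\tilde\vartheta$. Then
$$\int|\psi|^2d\tilde\vartheta\le\frac2{\pi^2}\int_{\mathbb R}\frac{d\zeta}{1+\zeta^2}<1 .$$
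Cauchy's formula in $H^2$ gives
$$H(k)=\frac k\pi\int_{\mathbb R}\frac{H(i\zeta)\,d\zeta}{k^2+\zeta^2}.$$
So (5.6) equals $(k-1/k)H_0(k)f(k)$. The factor $(k-1/k)H_0(k)$ has no zero on $E$. By (5.5), there is $c_1>0$, independent of $R$, such that
$$\sigma_{R+1}\ge c_1\inf_{\deg B\le R}\|B\|_{L^2(\nu_P)} .$$

It remains to bound the Blaschke products. Let $\nu_E$ be the Green equilibrium measure of $E$ in the half-plane. It is the probability measure with density proportional to $\big((k^2-\kappa_1)(\kappa_2-k^2)\big)^{-1/2}$. Under $k\mapsto k^2$, the condenser becomes the one with plates $[-\infty,0]$ and $[\kappa_1,\kappa_2]$, whose capacity is $1/\log(1/q)$; see (3.2) and the proof of Corollary 4.2 of [2]. Hence the Green potential satisfies
$$\int\log\Big|\frac{k+\bar z}{k-z}\Big|\,d\nu_E(k)\le\log\frac1q\qquad\text{for }\operatorname{Re}z>0 .$$
Summing over the zeros of $B$ gives $\int\log|B|\,d\nu_E\ge R\log q$.

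The bound on the density of $\nu_P$ shows that $\nu_P\ge g\,\nu_E$ for a function $g\ge0$ with $\log g\in L^1(\nu_E)$. Jensen's inequality now yields
$$\|B\|_{L^2(\nu_P)}^2\ge\exp\Big(\int\big(2\log|B|+\log g\big)\,d\nu_E\Big)\ge c_2q^{2R},$$
with $c_2>0$ independent of $R$. ∎

**Corollary 5.3 (Lower Bound for Low-rank Methods).** *For a planar jetty, consider a sequence of discrete solution matrices $X=[x_1|\cdots|x_m]$ with samples $\eta_1,\dots,\eta_m$. Assume that the samples become uniformly distributed in $P$ and that $\max_i\|x_i-x(\eta_i)\|_{\mathcal H}\to0$. Then, for each fixed $R$,*
$$\liminf\ \min_{\operatorname{rank}\hat X\le R}\Big(\frac1m\sum_{i=1}^m\|x_i-\hat x_i\|_{\mathcal H}^2\Big)^{1/2}\ge c_0q^R .$$

*Proof.* Since $x(\eta)$ is continuous on $P$, the operators $m^{-1}\sum_ix_i\otimes x_i$ converge in norm to $\int_Px\otimes x\,d\eta$. Their eigenvalues of index $R+1$ therefore converge to $\sigma_{R+1}^2$. Apply the Eckart–Young theorem and Theorem 5.2. ∎

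This bound holds however $\hat X$ is computed. In particular, it holds for the GMREST and ChebyshevT methods of [15] with any preconditioner.

**Remark 5.4 (A Three Dimensional Example).** Extrude a planar jetty in a third direction and impose slip conditions on both new side walls. Let the Dirichlet data be independent of the third coordinate, with vanishing third component. The planar solution, extended constantly, solves this problem. So Theorem 5.2 holds for this configuration with the same $q$.

## 6. Evaluation of the Bounds

Section 8.3 of [15] uses $\mu\in[30000,50000]$, $\lambda\in[100000,200000]$ and $\rho\in[50,200]$. Hence $[t_1,t_2]=[2,20/3]$ and $[\kappa_1,\kappa_2]=[29/23,5/3]$. The formulas give the following factors per additional rank.

| Configuration | Factor | Type of bound |
|---|---|---|
| General geometry, $d=3$ | $q(4/11)\approx0.06289$ | upper |
| General geometry, $d=2$ | $q(9/23)\approx0.05838$ | upper |
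| Planar jetty | $q(87/115)\approx0.01743$ | upper and lower |

Since $4q(4/11)^8<10^{-9}$, rank $10$ suffices for a relative error of $10^{-9}$ in $\mathcal H$. This holds in both dimensions and on every mesh covered by Remark 3.3. The experiments of [15] use rank $200$. They measure Euclidean residuals, and their stabilization need not have the scaling of Remark 3.3, so the two ranks are not directly comparable.

## 7. Conclusions

For a planar jetty with a right-angled foot, the superalgebraic decay used in [15] improves to $q^R$ and no further. This holds for each nonzero inflow. For the material ranges of [15], one more rank reduces the optimal error by a factor of about $57$ on average.

The proof gives no explicit value for $c_0$, and it uses the right angle in the computations of Section 4. Other foot angles are not treated. For the three dimensional jetty of [15], which has a no-slip side wall, only the upper bound is proved here, and the exact rate remains open.
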